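# On the regularity of common worst case scenario measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiesel and Rüschendorf showed that an optimal allocation of a $d$-dimensional risk vector to $n$ traders with law invariant convex risk measures is comonotone w.r.t. a common worst case scenario measure $\mu_0$. We determine how regular $\mu_0$ is. Let each risk measure be generated by a weakly compact set of absolutely continuous scenario measures on a cube, and let the risk vector be integrable with a Lebesgue density. Then $\mu_0$ has a density. Suppose in addition that the risk vector is bounded with density in $L^s$ and that the densities of the generating measures are bounded in $L^t$, $1<s,t\le\infty$. Then the density of $\mu_0$ is in $L^p$, where the conjugate exponents satisfy $p'=s'+\min(n,d)\,t'$. For all $n,d\ge2$ and all such $s,t$, examples with max-correlation risk measures show that no stronger integrability holds. In particular, bounded densities yield exactly $L^{1+1/\min(n,d)}$ when $n,d\ge2$.

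*Key words:* Optimal risk allocations, worst case scenario measure, comonotonicity, optimal coupling

*AMS classification:* 91B30, 49Q22, 60E15

*JEL classification:* G32, D81

## 1 Introduction

This paper deals with the measure with respect to which optimal allocations of risk vectors are comonotone. Let $(\Omega,\mathcal A,P)$ be atomless and let $L^1_d$ be the space of integrable $d$-dimensional random vectors. Given $n$ traders with law invariant convex risk measures $\Psi_i:L^1_d\to\mathbb R$ and a portfolio $X\in L^1_d$, put

$$\mathcal A(X):=\Big\{(\xi_i)\in(L^1_d)^n \;\Big|\; \sum_{i=1}^n\xi_i=X\Big\},\qquad \bigwedge\Psi_i(X):=\inf_{(\xi_i)\in\mathcal A(X)}\sum_{i=1}^n\Psi_i(\xi_i). \tag{1.1}$$

An allocation attaining the infimum is *optimal*. We call a subgradient $V\in\partial(\bigwedge\Psi_i)(X)\subset L^\infty_d$ a *price vector* and its law $\mu_0=P^V$ a *common worst case scenario measure*. The name comes from Kiesel and Rüschendorf (2010, Proposition 3.4, Theorems 4.1 and 4.2). They prove that for any optimal allocation

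$$\partial\Big(\bigwedge\Psi_i\Big)(X)=\bigcap_{i=1}^n\partial\Psi_i(\xi_i), \tag{1.2}$$

that $\mu_0$ is a worst case scenario for every trader, and that $\xi_1,\dots,\xi_n$ are $\mu_0$-comonotone, i.e. all optimally coupled with the same $V$.

How much this says depends on $\mu_0$. For a Dirac measure every tuple is comonotone. The notion of Ekeland et al. (2012) therefore uses a regular baseline measure. But $\mu_0$ is an outcome of the optimization and cannot be chosen. If the traders use max-correlation risk measures with scenario measures $\mu_1,\dots,\mu_n$, then $V$ maximizes $EX\cdot V$ among all vectors dominated by every $\mu_i$ in convex order. However smooth the $\mu_i$ are, this set contains singular laws.

For real risks the problem is explicit, since the convex order is a lattice on laws with a given mean (see Jouini et al. (2008) for the resulting allocations). For max-correlation traders $\mu_0$ then inherits any $L^t$ integrability from the densities of the $\mu_i$ (Section 5.2). For $d\ge2$, efficient allocations were studied by Carlier et al. (2012), but we know of no result on the regularity of $\mu_0$. The nearest results concern related variational problems. Agueh and Carlier (2011) proved that a Wasserstein barycenter has a bounded density as soon as one of the given measures has one; see Brizzi and Portinale (2026) for integrability under other costs. Gozlan and Juillet (2020) showed that the Wasserstein projection onto a single convex order constraint is given by a Lipschitz gradient map.

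Our aim is to find the exact regularity of $\mu_0$. Throughout, *density* means Lebesgue density and $s'$ is the exponent conjugate to $s$. We assume that the risk measures are generated by weakly compact sets of absolutely continuous measures on a cube (Definition 2.1) and that $X$ has a density. Then $\mu_0$ has a density. If $X$ is bounded with density in $L^s$ and the generating densities are bounded in $L^t$, $1<s,t\le\infty$, then the density of $\mu_0$ is in $L^p$ with

$$p'=s'+m\,t',\qquad m:=\min(n,d). \tag{1.3}$$

For $n,d\ge2$ this cannot be improved, not even by a logarithmic factor. Thus the $L^\infty$ estimate known for barycenters and for real risks has no analogue here. Already with two traders in the plane, whose scenario measures are uniform on rectangles, and with $X$ uniform on a compact set, the density of $\mu_0$ may lie in no $L^q$ with $q>3/2$.

Section 2 collects tools from optimal coupling and proves two auxiliary lemmas. Section 3 contains the regularity results and Section 4 the matching examples. In Section 5 we discuss the assumptions.

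## 2 Some notions from optimal coupling

Fix a cube $Q=[0,R]^d$, and put $\mathbf 1=(1,\dots,1)$ and $\kappa=\sqrt d\,R$. Let $\mathcal M$ be the set of probability measures on $Q$ with mean $\mathbf 1$. The *max-correlation risk measure* of $\mu\in\mathcal M$ (Rüschendorf (2006)) is

$$\Psi_\mu(\xi):=\max\{E\xi\cdot Y\mid Y\sim\mu\},\qquad \xi\in L^1_d,$$

where $Y$ may be defined on an extension of $\Omega$.

**Definition 2.1** *A risk measure $\Psi$ is* regular *if*

$$\Psi(\xi)=\sup_{\mu\in A}\big(\Psi_\mu(\xi)-\alpha(\mu)\big) \tag{2.1}$$

*for some weakly compact set $A\subset\mathcal M$ of absolutely continuous measures and some $\alpha:A\to[0,\infty]$ with $\inf\alpha=0$. It is* $(t,M)$-regular *if moreover all densities of measures in $A$ have $L^t$-norm at most $M$.*

The set $A$ only generates $\Psi$, and $\mu_0$ need not belong to it. A regular $\Psi$ is convex, law invariant, cash invariant and Lipschitz on $L^1_d$, and

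$$E\mathbf 1\cdot\xi\le\Psi(\xi)\le E\mathbf 1\cdot\xi+\kappa E|\xi|.$$

Hence for regular $\Psi_i$ the convex function $\bigwedge\Psi_i$ is finite and Lipschitz, and price vectors exist.

Let $\mathcal U$ be the set of convex $u:\mathbb R^d\to\mathbb R$ with $u(0)=0$ and all subgradients in $Q$. It is convex, and compact under locally uniform convergence. For $u\in\mathcal U$ the conjugate $u^*$ is nonnegative, and infinite outside $Q$. We use two classical facts.

*Duality* (Rüschendorf and Rachev (1990), Villani (2009, Theorem 5.10)). For $\xi\in L^1_d$ and $\mu\in\mathcal M$,

$$\Psi_\mu(\xi)=\min_{u\in\mathcal U}\Big(Eu(\xi)+\int u^*d\mu\Big). \tag{2.2}$$

A minimizer is called a *potential*. If $Y\sim\mu$ and $Y\in\partial u(\xi)$ a.s. for some $u\in\mathcal U$, then the coupling $(\xi,Y)$ is optimal. Conversely, an optimal coupling has this property for every potential $u$.

*Change of variables* (McCann (1997, Section 4), Ambrosio et al. (2008, Section 5.5)). A convex $\psi:\mathbb R^d\to(-\infty,\infty]$ is called twice differentiable at an interior point of its domain if it has a second order Taylor expansion there. By Alexandrov's theorem this holds at almost every point of the domain. On the set $\mathcal D_\psi$ where the Hessian exists and is positive definite, $\nabla\psi$ is injective, and for Borel $F\ge0$

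$$\int_{\mathcal D_\psi}F(\nabla\psi)\det D^2\psi\,dx=\int_{\nabla\psi(\mathcal D_\psi)}F\,dy. \tag{2.3}$$

For regular $\Psi_1,\dots,\Psi_n$ with generating sets $A_i$ put

$$r:=\inf\Big\{\int|e\cdot y-c|\,d\mu(y)\;\Big|\;\mu\in\bigcup_iA_i,\ |e|=1,\ c\in\mathbb R\Big\}.$$

Compactness and absolute continuity give $r>0$. For $t>1$ the set of all $\mu\in\mathcal M$ with density of $L^t$-norm at most $M$ is weakly compact. So for $(t,M)$-regular risk measures $r$ has a positive lower bound depending only on $d,R,t,M$.

**Lemma 2.2** *Let $\Psi_1,\dots,\Psi_n$ be regular and let $X\in L^1_d$, $EX=0$. Then there is an optimal allocation with*

$$\sum_{i=1}^n|\xi_i|\le\frac\kappa r\,\big(|X|+2E|X|\big). \tag{2.4}$$

**Proof:** We first note that for $u\in\mathcal U$ and $\mu\in A_i$

$$u(x)\ge\mathbf 1\cdot x+r|x|-2\int u^*d\mu. \tag{2.5}$$

For $x\neq0$ choose $c$ such that $H=\{y\mid x\cdot y>c\}$ has $\mu(H)=1/2$. Integrate $u(x)\ge x\cdot y-u^*(y)$ against $2\mu|_H$. Then (2.5) follows from $u^*\ge0$ and $2\int_Hx\cdot y\,d\mu=\mathbf 1\cdot x+\int|x\cdot y-c|\,d\mu$.

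Let $K$ be the set of allocations satisfying (2.4). It is convex and weakly compact. Consider finite convex combinations

$$G(\eta):=\sum_i\sum_k\lambda_{ik}\Psi_{\mu_{ik}}(\eta_i),\qquad \mu_{ik}\in A_i,\quad\lambda_{ik}\ge0,\quad\sum_k\lambda_{ik}=1.$$

We claim that $G$ has the same infimum on $K$ as on $\mathcal A(X)$.

Since $G(X,0,\dots,0)\le\kappa E|X|$, it suffices to consider $\eta\in\mathcal A(X)$ with $G(\eta)\le\kappa E|X|$. By cash invariance we may assume $E\eta_i=0$. Let $u_{ik}$ be a potential for $(\eta_i,\mu_{ik})$ and put

$$w_i(x):=\sum_k\lambda_{ik}u_{ik}(x)-\mathbf 1\cdot x,\qquad c:=\sum_{i,k}\lambda_{ik}\int u_{ik}^*\,d\mu_{ik}.$$

Then $G(\eta)=c+\sum_iEw_i(\eta_i)$. Jensen's inequality gives $Ew_i(\eta_i)\ge0$, so $c\le\kappa E|X|$.

Define $\zeta:=\eta$ on the event $\{\sum_iw_i(\eta_i)\le w_1(X)\}$ and $\zeta:=(X,0,\dots,0)$ elsewhere. Then $\sum_iw_i(\zeta_i)\le\sum_iw_i(\eta_i)$, and (2.2) gives $G(\zeta)\le G(\eta)$. By (2.5),

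$$r\sum_i|\zeta_i|-2c\le\sum_iw_i(\zeta_i)\le w_1(X)\le\kappa|X|.$$

Thus $\zeta\in K$, which proves the claim.

Now let $\lambda=(\lambda_i)$ range over tuples of finitely supported probability measures on the sets $\{\alpha_i<\infty\}$, and put

$$F(\xi,\lambda):=\sum_i\int\big(\Psi_\mu(\xi_i)-\alpha_i(\mu)\big)\,d\lambda_i(\mu).$$

This function is convex and weakly lower semicontinuous in $\xi$ and affine in $\lambda$. The minimax theorem of Fan (1953) and the claim yield

$$\min_K\sum_i\Psi_i(\xi_i)=\sup_\lambda\min_KF=\sup_\lambda\inf_{\mathcal A(X)}F\le\bigwedge\Psi_i(X).\qquad\square$$

The next lemma writes a subgradient as an average of optimally coupled vectors with absolutely continuous laws.

**Lemma 2.3** *Let $\Psi$ be regular as in (2.1), $\xi\in L^1_d$ and $V\in\partial\Psi(\xi)$. On an extension of $\Omega$ there are a random pair $(\tilde\mu,\tilde u)\in A\times\mathcal U$ and a random vector $Y\in Q$ such that*

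*1) $(\tilde\mu,\tilde u)$ is independent of $(\xi,V)$,*

*2) given $(\tilde\mu,\tilde u)$, the law of $Y$ is $\tilde\mu$,*

*3) $Y\in\partial\tilde u(\xi)$ a.s.,*

*4) $E[Y\mid\xi,V]=V$.*

*If $\Psi=\Psi_\mu$ and $A=\{\mu\}$, then $(\xi,Y)$ is an optimal coupling.*

**Proof:** Let $\Gamma$ be the set of joint laws of $(\xi,V,\tilde\mu,\tilde u,Y)$ which have the given marginal $P^{(\xi,V)}$ and satisfy 1)–3). With this marginal fixed, 1) and 2) are linear conditions tested by bounded continuous functions. Condition 3) says that the law is carried by a closed set. So $\Gamma$ is convex and weakly compact, and it is nonempty by (2.2). Consequently

$$C:=\{E_\gamma[Y\mid\xi,V]\mid\gamma\in\Gamma\}$$

is a convex, weakly compact subset of $L^2(P^{(\xi,V)};\mathbb R^d)$.

Assume $V\notin C$. By strict separation and approximation there is a bounded continuous function $\eta$ of $(\xi,V)$ with

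$$EV\cdot\eta>E_\gamma Y\cdot\eta\qquad\text{for all }\gamma\in\Gamma. \tag{2.6}$$

For $\varepsilon>0$ choose $\mu_\varepsilon\in A$ attaining the supremum in (2.1) at $\xi+\varepsilon\eta$ up to $\varepsilon^2$. Let $Y_\varepsilon\sim\mu_\varepsilon$ be optimally coupled with $\xi+\varepsilon\eta$, with potential $u_\varepsilon$. Since $\Psi(\xi)\ge E\xi\cdot Y_\varepsilon-\alpha(\mu_\varepsilon)$,

$$\varepsilon EV\cdot\eta\le\Psi(\xi+\varepsilon\eta)-\Psi(\xi)\le\varepsilon EY_\varepsilon\cdot\eta+\varepsilon^2.$$

Along a sequence $\varepsilon\to0$ the laws of $(\xi,V,\mu_\varepsilon,u_\varepsilon,Y_\varepsilon)$ converge to some $\gamma$. Under $\gamma$ the pair $(\tilde\mu,\tilde u)$ is constant and $Y\sim\tilde\mu$. The relation $Y_\varepsilon\in\partial u_\varepsilon(\xi+\varepsilon\eta)$ passes to the limit. Hence $\gamma\in\Gamma$ and $E_\gamma Y\cdot\eta\ge EV\cdot\eta$, contradicting (2.6). This proves 1)–4).

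If $A=\{\mu\}$, then by 1)–3) the coupling $(\xi,Y)$ is optimal conditionally on $\tilde u$, and therefore optimal. $\square$

## 3 Regularity of the common worst case scenario measure

We begin with the qualitative statement. It shows that for regular traders the comonotonicity obtained by Kiesel and Rüschendorf holds w.r.t. an absolutely continuous measure.

**Theorem 3.1 (Absolute continuity)** *Let $\Psi_1,\dots,\Psi_n$ be regular and let $X\in L^1_d$ have a density $f$. Then optimal allocations exist, and for every price vector $V$ the following holds.*

*1) $\mu_0=P^V$ has a density $f_0$.*

*2) For every optimal allocation $(\xi_i)$ there are convex functions $\varphi_i$ such that a.s.*

$$\xi_i=\nabla\varphi_i(V),\qquad V=\nabla\psi(X),\qquad\text{where }\psi=\Big(\sum_i\varphi_i\Big)^*.$$

*3) If $\Psi_i=\Psi_{\mu_i}$ with absolutely continuous $\mu_i\in\mathcal M$ for all $i$, then $V$ is the only price vector.*

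**Proof:** Adding a constant to $X$ does not change the price vectors. So we assume $EX=0$, and Lemma 2.2 gives existence.

Let $(\xi_i)$ be any optimal allocation. By (1.2), $V\in\partial\Psi_i(\xi_i)$. Let $(\tilde\mu_i,\tilde u_i,Y_i)$ be given by Lemma 2.3. The map $(u,y)\mapsto u^*(y)$ is lower semicontinuous. Hence the set where $u^*$ is twice differentiable at $y$ is Borel in $(u,y)$, and so is the Hessian. Given $(\tilde\mu_i,\tilde u_i)$, the vector $Y_i$ has an absolutely continuous law on the domain of $\tilde u_i^*$. Therefore a.s. $\tilde u_i^*$ is twice differentiable at $Y_i$, and

$$\nabla\tilde u_i^*(Y_i)=\xi_i. \tag{3.1}$$

We have to transfer this information from $Y_i$ to its average $V$, whose law is not yet known to be absolutely continuous. This is done by the following harmonic mean bound. The device is known for convex envelopes from Alvarez et al. (1997).

**Proposition 3.2** *Let $x\in\mathbb R^d$ and let $(u,Y)$ be a random element of $\mathcal U\times Q$ such that a.s. $Y\in\partial u(x)$ and $u^*$ is twice differentiable at $Y$. Put*

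$$\varphi:=(Eu)^*,\qquad v:=EY,\qquad S:=I+D^2u^*(Y),\qquad B:=(ES^{-1})^{-1}.$$

*Then $x\in\partial\varphi(v)$, $B\ge I$, and*

$$\varphi(v+a)\le\varphi(v)+x\cdot a+\tfrac12\,a\cdot Ba+o(|a|^2), \tag{3.2}$$

$$(\det B)^\beta\le E(\det S)^\beta\qquad\text{for all }\beta>0. \tag{3.3}$$

**Proof of Proposition 3.2:** Since $0<S^{-1}\le I$, the matrix $B$ is well defined and $B\ge I$. Taking expectations in the subgradient inequality gives $v\in\partial(Eu)(x)$. Thus $x\in\partial\varphi(v)$ and $\varphi(v)=x\cdot v-Eu(x)=Eu^*(Y)$. For every bounded random vector $h$ with $Eh=a$,

$$\varphi(v+a)=\sup_zE\big[z\cdot(Y+h)-u(z)\big]\le Eu^*(Y+h). \tag{3.4}$$

Let $G_k$ be the event that

$$u^*(Y+z)\le u^*(Y)+x\cdot z+\tfrac12\,z\cdot Sz\qquad\text{for all }|z|<1/k.$$

The summand $I$ in $S$ absorbs the Taylor remainder, so $G_k$ increases to an event of probability one. For large $k$ the matrix $B_k:=(E[1_{G_k}S^{-1}])^{-1}$ exists, and $B_k\to B$. Choose $h:=1_{G_k}S^{-1}B_ka$. Then

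$$Eh=a,\qquad|h|\le|B_ka|,\qquad Eh\cdot Sh=a\cdot B_ka.$$

For $|B_ka|<1/k$, (3.4) gives $\varphi(v+a)\le\varphi(v)+x\cdot a+\frac12a\cdot B_ka$. As $k$ is arbitrary, (3.2) follows.

Concavity of $\log\det$ gives $\log\det B\le E\log\det S$. Jensen's inequality then gives (3.3). $\square$

**Continuation of the proof of Theorem 3.1:** Apply Proposition 3.2 to $(\tilde u_i,Y_i)$ conditionally on $(\xi_i,V)$. By Lemma 2.3 the conditional mean of $Y_i$ is $V$, and the conditional mean of $\tilde u_i$ is the *deterministic* function $E\tilde u_i$. Put

$$\varphi_i:=(E\tilde u_i)^*,\qquad S_i:=I+D^2\tilde u_i^*(Y_i),\qquad B_i:=\big(E[S_i^{-1}\mid\xi_i,V]\big)^{-1}.$$

Then a.s. $\xi_i\in\partial\varphi_i(V)$, and (3.2) holds for $\varphi_i$ at $V$ with $\xi_i$ and $B_i$. In particular $\xi_i=\nabla\varphi_i(V)$.

Sum over $i$ and write $\varphi:=\sum_i\varphi_i$, $B:=\sum_iB_i$. We get $X\in\partial\varphi(V)$ and

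$$\varphi(V+a)\le\varphi(V)+X\cdot a+\tfrac12\,a\cdot Ba+o(|a|^2).$$

The function $\psi=\varphi^*$ is finite, because $\varphi\ge0$ is proper with domain in $Q$. Moreover $\psi(X)=X\cdot V-\varphi(V)$. With $a=B^{-1}b$ we obtain

$$\psi(X+b)\ge(X+b)\cdot(V+a)-\varphi(V+a)\ge\psi(X)+V\cdot b+\tfrac12\,b\cdot B^{-1}b-o(|b|^2).$$

Since $X$ has a density, $\psi$ is a.s. twice differentiable at $X$. Hence $V=\nabla\psi(X)$ and $D^2\psi(X)\ge B^{-1}>0$ a.s. By (2.3), $V$ has a density $f_0$, and a.s.

$$f_0(V)=\frac{f(X)}{\det D^2\psi(X)}\le f(X)\,\det\Big(\sum_{i=1}^nB_i\Big). \tag{3.5}$$

This proves 1) and 2).

For 3) fix an optimal allocation and potentials $u_i$ for $(\xi_i,\mu_i)$. Let $V$ be any price vector. The couplings $(\xi_i,Y_i)$ from Lemma 2.3 are optimal, so $Y_i\in\partial u_i(\xi_i)$. Taking conditional expectations gives $V\in\partial u_i(\xi_i)$. Thus $X\in\partial(\sum_iu_i^*)(V)$, and so $V=\nabla(\sum_iu_i^*)^*(X)$ a.s. The right-hand side does not depend on $V$. $\square$

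Inequality (3.5) also gives the quantitative result.

**Theorem 3.3 (Integrability)** *Let $1<s,t\le\infty$ and let $\Psi_1,\dots,\Psi_n$ be $(t,M)$-regular. Let $|X|\le L$ a.s. and let $X$ have a density $f\in L^s(\mathbb R^d)$. Define $p$ by (1.3). Then the density $f_0$ of every common worst case scenario measure satisfies*

$$\|f_0\|_p^{p'}\le C\,\|f\|_s^{s'}, \tag{3.6}$$

*where $C$ depends only on $n,d,t,M,R,L$.*

**Proof:** Center $X$ and use the allocation of Lemma 2.2 in the previous proof. Then $|\xi_i|\le L_1:=6L\kappa/r$.

For $u\in\mathcal U$ apply (2.3) to $u^*+\frac12|\cdot|^2$. Its gradient maps $\{|\nabla u^*|\le L_1\}\subset Q$ into a cube of side $R+2L_1$. Therefore

$$\int_{\{|\nabla u^*|\le L_1\}}\det(I+D^2u^*)\,dy\le(R+2L_1)^d.$$

By (3.1), $|\nabla\tilde u_i^*(Y_i)|\le L_1$ a.s. Given $(\tilde\mu_i,\tilde u_i)$, the density of $Y_i$ has $L^t$-norm at most $M$. So (3.3) and Hölder's inequality yield

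$$E(\det B_i)^{1/t'}\le E(\det S_i)^{1/t'}\le M(R+2L_1)^{d/t'}.$$

For $\Delta:=\max_i\det B_i\ge1$ it follows that

$$E\Delta^{1/t'}\le nM(R+2L_1)^{d/t'}. \tag{3.7}$$

We now estimate the determinant in (3.5) in two ways. All eigenvalues of $B_i$ are at least $1$, so $B_i\le\Delta I$ and $\det\sum_iB_i\le n^d\Delta^d$.

On the other hand, positive semidefinite matrices satisfy $\det(I+K_1+K_2)\le\det(I+K_1)\det(I+K_2)$. Indeed, the left-hand side equals $\det(I+K_1)\det\big(I+K_2^{1/2}(I+K_1)^{-1}K_2^{1/2}\big)$. Hence

$$\det\sum_iB_i\le n^d\det\Big(I+\sum_i(B_i-I)\Big)\le n^d\prod_i\det B_i\le n^d\Delta^n.$$

The two estimates and (3.5) give

$$f_0(V)\le n^df(X)\,\Delta^m.$$

Put $\theta:=p-1=1/(p'-1)$. By (1.3), $\theta(s'-1)+\theta mt'=1$. Hölder's inequality with these two weights gives

$$\int f_0^p\,dy=Ef_0(V)^\theta\le n^{d\theta}\,\|f\|_s^{s'\theta}\,\big(E\Delta^{1/t'}\big)^{mt'\theta}.$$

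Here we used $Ef(X)^{s-1}=\|f\|_s^s$ if $s<\infty$, and $f(X)\le\|f\|_\infty$ if $s=\infty$. Take the power $1/\theta$ and insert (3.7). This proves (3.6) with $C=n^d(nM)^{mt'}(R+2L_1)^{dm}$. $\square$

## 4 Optimality of the exponent

In this section $n,d\ge2$, so $m\ge2$, and $Q=[0,2]^d$. We first describe markets in which the price vector is explicit. Each of $m$ traders determines one marginal of $\mu_0$, and the dependence between these marginals comes from $X$.

Let $Z=(Z^1,\dots,Z^m)$ be bounded, with atomless marginals and with a law that is invariant under changing the sign of any coordinate. Let $U$ be independent of $Z$ and uniform on $[-1,1]^{d-m}$; it is omitted if $d=m$. Let $T_j:\mathbb R\to[-\frac12,\frac12]$ be odd and nondecreasing, and assume that $W^j:=T_j(Z^j)$ has a density.

For $i\le m$ let $\mu_i\in\mathcal M$ be the product measure whose $i$-th factor is the law of $1+W^i$ and whose other factors are uniform on $[0,2]$. For $i>m$ put $\mu_i:=\mu_1$.

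**Proposition 4.1** *For the risk measures $\Psi_{\mu_1},\dots,\Psi_{\mu_n}$ and the portfolio $X=(Z,U)$, the unique price vector is $V=\mathbf 1+(W,U)$.*

**Proof:** Fix $i\le m$. Conditionally on $Z^i$, $U$ and all $|Z^j|$, the variables $W^j$, $j\ne i$, are independent and symmetric, with constant absolute values at most $\frac12$. Each of them is dominated in convex order by the law giving mass $\frac12$ to $\pm\frac12$, hence by the uniform law on $[-1,1]$. It follows that $Eu^*(V)\le\int u^*d\mu_i$ for all $u\in\mathcal U$. By Fenchel's inequality and (2.2),

$$E\eta\cdot V\le\Psi_{\mu_i}(\eta)\qquad\text{for all }\eta\in L^1_d,\ 1\le i\le n. \tag{4.1}$$

Define an allocation as follows. Trader $i\le m$ holds the coordinate $X^i$, trader 1 also holds $X^{m+1},\dots,X^d$, and all other components of the $\xi_i$ are zero. If trader $i$ holds $X^j$, then $V^j$ is a nondecreasing function of $X^j$, and its law is the $j$-th marginal of $\mu_i$. So for every $Y\sim\mu_i$ the Hardy–Littlewood inequality gives

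$$EX^jY^j\le EX^jV^j. \tag{4.2}$$

As $X^j$ is atomless, equality holds only if $Y^j=V^j$ a.s.

By (4.1) and (4.2), $\Psi_{\mu_i}(\xi_i)=E\xi_i\cdot V$. Summing (4.1) over $i$ shows that $\bigwedge\Psi_{\mu_i}(X')\ge EX'\cdot V$ for all $X'\in L^1_d$, and equality holds at $X'=X$. Thus $(\xi_i)$ is optimal and $V$ is a price vector.

Let $\widehat V$ be any price vector. By (1.2) and Lemma 2.3, $\widehat V=E[Y\mid\xi_i,\widehat V]$ for some $Y\sim\mu_i$ optimally coupled with $\xi_i$. This $Y$ gives equality in (4.2) for every coordinate $j$ held by trader $i$. Hence $Y^j=V^j$, which is a function of $\xi_i$, and so $\widehat V^j=V^j$. Since every coordinate is held by some trader, $\widehat V=V$. $\square$

We now concentrate $Z$ on many small cubes along the diagonals.

**Theorem 4.2 (Sharpness)** *Let $n,d\ge2$ and $1<s,t\le\infty$, and define $p$ by (1.3). Let $\Phi:[0,\infty)\to[0,\infty)$ be Borel with $\Phi(z)/z^p\to\infty$ as $z\to\infty$. Then there are a bounded $X$ with density in $L^s$ and $\mu_1,\dots,\mu_n\in\mathcal M$ with densities in $L^t$ such that the unique common worst case scenario measure for $\Psi_{\mu_1},\dots,\Psi_{\mu_n}$ and $X$ has a density $f_0$ with*

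$$\int\Phi(f_0)\,dy=\infty.$$

*If $t=\infty$, the $\mu_i$ are uniform distributions on boxes that do not depend on $s$ or $\Phi$. If $s=\infty$, then $X$ is uniformly distributed on a compact set.*

**Proof:** *The portfolio.* For $k\ge1$ let $N_k$ be a positive integer, to be chosen later, and put

$$h_k:=2^{-k}/N_k,\qquad b_k:=h_k^{(m-1)/s'}\in(0,1),\qquad a_k:=2^{-k}b_k.$$

Put also $a_0:=1-\sum_{k\ge1}a_k\in(0,1)$.

Cut $I_k:=[2^{-k},2^{1-k}]$ into $N_k$ closed intervals $I_{k,l}$ of length $h_k$, and let $C_k:=\bigcup_l(I_{k,l})^m$. Its volume is $N_kh_k^m=2^{-k}b_k^{s'}$. Further let $I_0:=[1,1+a_0^{1/m}]$ and $C_0:=I_0^m$. Define

$$q:=1\ \text{ on }C_0,\qquad q:=b_k^{1-s'}\ \text{ on }C_k,\ k\ge1,\qquad q:=0\ \text{ elsewhere}.$$

Then $C_k$ has mass $a_k$ for every $k\ge0$, so $q$ is a probability density. If $s<\infty$, then $(s-1)(s'-1)=1$ gives

$$\int q^s=a_0+\sum_{k\ge1}a_kb_k^{-1}\le2.$$

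If $s=\infty$, then $q$ is a.e. the indicator of the compact set $\{0\}\cup\bigcup_kC_k$.

Let $\bar Z$ have density $q$, and obtain $Z$ by multiplying its coordinates by independent fair signs. Then $X=(Z,U)$ has the required properties.

*The traders.* Each $\bar Z^j$ has constant density $b_k$ on $I_k$, $k\ge1$, and constant density on $I_0$. Let $\tau:[0,1+a_0^{1/m}]\to[0,1]$ be the increasing homeomorphism that is affine on every $I_k$ and has slope $b_k^{t'}$ on $I_k$ for $k\ge1$. It exists because

$$\tau(1)=\sum_{k\ge1}2^{-k}b_k^{t'}\le1-a_0.$$

The density $g$ of $\tau(\bar Z^j)$ equals $b_k^{1-t'}$ on $\tau(I_k)$ and $a_0/(1-\tau(1))\le1$ on $\tau(I_0)$. If $t<\infty$, then $\int g^t\le a_0+\sum_{k\ge1}a_kb_k^{-1}\le2$. If $t=\infty$, then $g=1$ on $[0,1]$.

Take $T_j(z):=\frac12\operatorname{sign}(z)\,\tau(|z|)$, extended by the constants $\pm\frac12$. Then $W^j$ has density $g(2|w|)$. So the $\mu_i$ have densities in $L^t$, and for $t=\infty$ they are uniform on fixed boxes.

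*The worst case scenario measure.* By Proposition 4.1, $\mu_0$ is the law of $V=\mathbf 1+(W,U)$. The event $\{\bar Z\in C_k\}$, $k\ge1$, has probability $a_k$. On it we have

$$f_0(V)=2^{m-d}\,\frac{b_k^{1-s'}}{b_k^{mt'}}=2^{m-d}\,b_k^{1-p'}=:z_k.$$

Since $(p-1)(p'-1)=1$, we get $a_kz_k^{p-1}=c\,2^{-k}$ with $c:=2^{(m-d)(p-1)}$. Therefore

$$\int\Phi(f_0)\,dy\ge\sum_{k\ge1}a_k\frac{\Phi(z_k)}{z_k}=c\sum_{k\ge1}2^{-k}\,\frac{\Phi(z_k)}{z_k^p}.$$

The number $z_k$ depends only on $k$ and $N_k$. Because $m\ge2$, it tends to infinity with $N_k$. Choose $N_k$ so large that $\Phi(z_k)\ge2^kz_k^p$. Then the series diverges. $\square$

With $\Phi(z)=z^p\log(1+z)$ we obtain a single market in which $f_0$ is in $L^p$ but in no $L^q$ with $q>p$. For $s=t=\infty$ the critical exponent is $p=1+1/\min(n,d)$. So each additional trader lowers the guaranteed integrability until there are as many traders as risk components.

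## 5 Examples and Remarks

### 5.1 Copulas as worst case scenario measures

Let $n\ge d\ge2$. In Proposition 4.1 take $T_j=F_j-\frac12$, where $F_j$ is the distribution function of $X^j$. Then the $\mu_i$ are fixed uniform distributions on boxes, and $\mu_0$ is a translate of the copula of $X$. This has two consequences.

If $X$ is uniform on the Euclidean unit ball, its marginal densities vanish at $\pm1$. Hence its copula density, and with it $f_0$, is unbounded. So boundedness of $f_0$ fails even when all given distributions are uniform on convex bodies. We do not know the best exponent when $f$ is bounded above and below on a convex body and vanishes outside it.

If $X=(\sigma_1Z_0,\dots,\sigma_dZ_0)$ with $Z_0$ uniform on $[0,1]$ and independent fair signs $\sigma_j$, then $\mu_0$ is carried by finitely many segments. Thus in Theorem 3.1 it is not enough that the marginals of $X$ have densities.

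### 5.2 Real risks and a single trader

For $m=1$ Theorem 3.3 holds, but for max-correlation traders its exponent is not optimal. If $n=1$ and $X$ has a density, then $\mu_0=\mu_1$.

Let $d=1$, let $X$ have a density, and let $\mu_i$ have density $g_i$ and integrated quantile function $G_i(u)=\int_0^uF_{\mu_i}^{-1}$. Then $\mu_0$ is the infimum of the $\mu_i$ in convex order, so its integrated quantile function is $G_0=\max_iG_i$. Almost everywhere on $\{G_0=G_i\}$ we have $G_0''=G_i''=1/g_i(G_i')$. Consequently

$$\int f_0^t=\int_0^1(G_0'')^{1-t}\,du\le\sum_i\int g_i^t,\qquad\|f_0\|_\infty\le\max_i\|g_i\|_\infty.$$

The loss of integrability in Theorem 4.2 therefore needs both several traders and several risk components.

### 5.3 Regularity of all traders

For Wasserstein barycenters one absolutely continuous measure suffices. Here the assumption cannot be dropped for even one trader. If $\Psi_1(\xi)=E\mathbf 1\cdot\xi$ and the other traders are regular, then $\bigwedge\Psi_i=\Psi_1$, and $\mu_0$ is the Dirac measure at $\mathbf 1$.
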